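\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cliff}{\mathrm{Cliff}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\sket}[1]{|#1\rangle\!\rangle}
\newcommand{\sbra}[1]{\langle\!\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\title{Agnostic tomography of Clifford unitaries by greedy commutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutt, Jacobs, Jeang, Mehraban and Podolskii showed that, from queries to an arbitrary $n$-qubit unitary, one can find a Clifford whose fidelity with it is within $\varepsilon$ of optimal in time $\poly(n,(1/\varepsilon)^{\log(1/\varepsilon)})$. Their proof builds on the list-decoding theorem for stabilizer bootstrapping. We give a short proof from first principles. The algorithm draws Bell difference samples and keeps each one that commutes with those kept before it. With inverse quasipolynomial probability, this determines an optimal Clifford up to a correction on $O(\log(1/\varepsilon))$ qubits in some Clifford frame, and a small exhaustive search finishes the task. The analysis uses only elementary probability and symplectic linear algebra. It applies unchanged to mixed states and to channels.
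\end{abstract}

\section{Introduction}
A Clifford unitary on $n$ qubits can be identified from polynomially many queries~\cite{Low09}. A real device need not implement a Clifford exactly, and even its best Clifford approximation may have small fidelity. \emph{Agnostic tomography} asks for a nearly best approximation with no promise on the device. Wadhwa, Lewis, Kashefi and Doosti~\cite{WLKD25} left open the \emph{proper} version of this problem, in which the output must itself be a Clifford. Dutt, Jacobs, Jeang, Mehraban and Podolskii~\cite{DJJMP26} solved it in quasipolynomial time. A later algorithm~\cite{ADGG26} runs in polynomial time, but only guarantees a fidelity polynomially related to the optimum.

The proof in~\cite{DJJMP26} has two layers. The first is the stabilizer bootstrapping algorithm of Chen, Gong, Ye and Zhang~\cite{CGYZ25}, which learns stabilizer states by repeatedly estimating Pauli expectations and postselecting its input. The state it returns need not describe a unitary, and the second layer repairs this with almost no loss relative to the best Clifford. It is natural to ask whether either layer is needed.
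\begin{quote}
\centering\emph{Is there a direct way to find a nearly optimal Clifford, without an agnostic learner for stabilizer states?}
\end{quote}

\subsection{Main results}
Write $\Cliff(n)$ for the $n$-qubit Clifford group and $\sket{A}:=(A\otimes I)\,2^{-n/2}\sum_{u\in\{0,1\}^n}|u\rangle|u\rangle$ for the Choi vector of an operator $A$. We answer the question by giving a self-contained proof of the main theorem of~\cite{DJJMP26}.

\begin{theorem}[{\cite[Theorem~1.1]{DJJMP26}}]\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$. For an $n$-qubit unitary $U$, put $\opt:=\max_{C\in\Cliff(n)}|\langle\!\langle U\sket{C}|^2$. There is an algorithm that queries $U$, is not told $\opt$, and with probability at least $1-\delta$ returns $V\in\Cliff(n)$ satisfying
\[
|\langle\!\langle U\sket{V}|^2\ge\opt-\varepsilon .
\]
It uses $\poly(n,(1/\varepsilon)^{\log(1/\varepsilon)},\log(1/\delta))$ queries and time.
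\end{theorem}

Queries serve only to prepare copies of $\sket{U}$, and the proof accepts any $2n$-qubit state in its place (Theorem~\ref{thm:state}). This is the form of the learner that~\cite{DJJMP26} use in their applications to unitaries and Hamiltonians of bounded Clifford extent. We do not revisit those applications or their results for other hypothesis classes, and we have not optimized constants.

\subsection{Technical overview}
\paragraph{The earlier proofs.}
Stabilizer bootstrapping lists the stabilizer states of large fidelity that are approximate local maximizers. Following Bri\"et and Castro-Silva~\cite{BC26}, the authors of~\cite{DJJMP26} reach such a state by walking from the optimal Clifford through a graph of neighboring stabilizer states. They bound the entanglement lost at each step, round back to a Clifford using a bipartite normal form, and balance the cost of rounding against the gain of the walk. Their December 2026 revision also treats unitaries of high stabilizer dimension, which include Cliffords. That argument is again built on~\cite{CGYZ25}.

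\paragraph{Our approach.}
Let $C$ be an optimal Clifford, with fidelity at least $\varepsilon$, and let $L_C$ be the unsigned stabilizer group of $\sket{C}$. A Bell difference sample is a random Pauli operator that lies in $L_C$ with probability at least $\varepsilon^4$. We process the samples by one rule: \emph{keep a sample if it commutes with all samples kept so far}.

The rule works because $L_C$ has a subspace $H$, of codimension $O(\log(1/\varepsilon))$, on which the samples are well spread. Any Pauli that fails to commute with $H$ anticommutes with at least a quarter of the samples from $H$, on average. Suppose that the first $O(\log(1/\varepsilon))$ samples happen to lie in $H$. The chance of keeping a harmful sample is then already small, and it decays geometrically as more samples from $H$ arrive. So with constant probability no harmful sample is ever kept, and the kept samples generate all of $H$.

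Linear algebra turns the kept samples into a Clifford $C_0$ for which the Pauli expansion of $C_0^\dagger C$ spans only $O(\log(1/\varepsilon))$ dimensions. We sample the terms of this expansion that matter, move them to the first few qubits, and try every Clifford on twice that many qubits.

Every candidate is a Clifford by construction. The proof needs no postselection, local maximizers, neighbor graph, entanglement entropy or search over the value of $\opt$.

\paragraph{Origins of the ideas.}
Bell difference sampling is due to~\cite{Mon17,GNW21}, and the two bounds on it in Lemma~\ref{lem:bell} are known~\cite{GIKL24a,GIKL24b,CGYZ25}. Grewal, Iyer, Kretschmer and Liang search the samples for commuting cliques, in exponential time for stabilizer states~\cite{GIKL24a} and in quasipolynomial time for stabilizer product states~\cite{GIKL24b}. Paying for logarithmically many lucky samples is an idea of~\cite{CGYZ25}, as is the plan of finding most of a stabilizer group first and refining it afterwards. The choice of $H$ is a standard density-increment argument (see, e.g., \cite{KM23}), and filtering by a few random samples recalls dependent random choice~\cite{FS11}.

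In the last step we sample, compress and twirl a Pauli expansion, as Grewal and Liang do~\cite{GL25}. The revision of~\cite{DJJMP26} (see its Section~1.2.2) also writes a projection of the target as a convex combination of valid hypotheses, and Lemma~\ref{lem:average} is an elementary statement of that kind. What is new here, to our knowledge, is that the greedy rule alone can replace bootstrapping (Lemma~\ref{lem:greedy}).

\subsection{Open questions}
\begin{enumerate}
\item \emph{Polynomial time.} Can the guarantee $\opt-\varepsilon$ be achieved in time $\poly(n,1/\varepsilon)$?
\item \emph{Single-copy measurements.} Does the greedy rule have an analogue that measures one copy of the Choi state at a time?
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelims} sets up the stabilizer formalism and the two measurements we use. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.

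\section{Preliminaries}\label{sec:prelims}
\subsection{Basic definitions and notation}
We write $\log$ for $\log_2$. An operator \emph{acts on} a set of qubits if it is the tensor product of an operator on that set with the identity on the rest.

\paragraph{Pauli operators.}
Label the operators $W_x\in\{I,X,Y,Z\}^{\otimes m}$ by $x\in\F_2^{2m}$ in the usual way, so that
\[
W_xW_y\in\{\pm1,\pm i\}\,W_{x+y},\qquad W_xW_y=(-1)^{[x,y]}W_yW_x,
\]
where $[\cdot,\cdot]$ is the symplectic form. Labels $x,y$ \emph{commute} if $[x,y]=0$. For a subspace $S$, the labels commuting with all of $S$ form a subspace $S^\perp$ of dimension $2m-\dim S$. We call $S$ \emph{isotropic} if $S\subseteq S^\perp$, which forces $\dim S\le m$.

Every operator has a unique expansion $A=\sum_y\alpha_yW_y$. Its \emph{support} is $\{y:\alpha_y\ne0\}$, and its \emph{Pauli dimension} is the dimension of the span of its support. If $A$ is unitary then $\sum_y|\alpha_y|^2=1$.

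\paragraph{Clifford unitaries.}
A Clifford is a unitary whose conjugation action permutes the Paulis up to sign. It acts on labels by a symplectic linear map, and every symplectic map arises this way. Up to phase, an $m$-qubit Clifford is described by a tableau of $O(m^2)$ bits. Tableaus can be checked, multiplied and compiled into circuits in polynomial time~\cite{AG04}. In particular, $\Cliff(m)$ can be listed up to phase in time $2^{O(m^2)}$. We use the following textbook fact, whose first part is Witt's extension theorem.

\begin{fact}\label{fact:witt}
The following $n$-qubit Cliffords exist and can be computed in time $\poly(n)$.
\begin{enumerate}
\item[(i)] Given two linearly independent lists $a_1,\dots,a_r$ and $b_1,\dots,b_r$ with $[a_i,a_j]=[b_i,b_j]$ for all $i,j$, a Clifford $C$ with $CW_{b_i}C^\dagger=\pm W_{a_i}$ for all $i$.
\item[(ii)] Given $r\le n$ Paulis, a Clifford that conjugates all of them to Paulis acting on the first $r$ qubits.
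\end{enumerate}
\end{fact}
\begin{proof}
For (i), run symplectic Gram--Schmidt on both lists with the same row operations, complete each result to a symplectic basis, and map one basis to the other. For (ii), treat the Paulis in order. At step $j$, if the restriction of the $j$th Pauli to qubits $j,\dots,n$ is not the identity, use (i) on those qubits to send it to $\pm Z_j$. This leaves the earlier Paulis unchanged.
\end{proof}

\paragraph{Choi states.}
Write labels on $2n$ qubits as pairs $(a,b)\in\F_2^{2n}\times\F_2^{2n}$, so that $W_{(a,b)}=W_a\otimes W_b$ and $[(a,b),(a',b')]=[a,a']+[b,b']$. For $C\in\Cliff(n)$, let
\[
L_C:=\{(a,b):CW_bC^\dagger=\pm W_a\}.
\]
This is the graph of a symplectic bijection, so $\dim L_C=2n$ and $L_C^\perp=L_C$. The $4^n$ operators $CW_bC^\dagger\otimes W_b^{\top}$ form the stabilizer group of $\sket{C}$. Hence, for some signs $\sigma_z\in\{\pm1\}$,
\begin{equation}\label{eq:choi}
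\sket{C}\sbra{C}=\E_{z\in L_C}\,\sigma_zW_z .
\end{equation}

\subsection{Useful measurements}\label{sec:measure}
From now on $\rho$ is an arbitrary $2n$-qubit state. For an $n$-qubit operator $A$, set
\[
F(A):=\sbra{A}\rho\sket{A}.
\]
Since $\sqrt{F(A)}$ is the length of the vector $\rho^{1/2}\sket{A}$, the function $\sqrt F$ is a seminorm.

\paragraph{Bell measurement.}
For a known Clifford $V$, the vectors $\sket{VW_y}$, $y\in\F_2^{2n}$, form an orthonormal basis, which we call the \emph{$V$-basis}. We measure in it by applying $V^\dagger\otimes I$ and measuring in the Bell basis. Outcome $y$ has probability $F(VW_y)$. In particular, outcome $0$ has probability $F(V)$.

\paragraph{Bell difference sampling.}
Fourth powers cancel the phases in Pauli products, so $W_z^{\otimes4}W_{z'}^{\otimes4}=W_{z+z'}^{\otimes4}$. The observables $W_z^{\otimes4}$, $z\in\F_2^{4n}$, therefore commute, and their joint eigenvalues have the form $(-1)^{[x,z]}$ for a unique $x\in\F_2^{4n}$. A \emph{Bell difference sample} is the label $x$ obtained by measuring the $4n$ generators $X_j^{\otimes4},Z_j^{\otimes4}$ on $\rho^{\otimes4}$. Let $q$ be its distribution.

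\begin{lemma}\label{lem:bell}
We have $q(x)\le4^{-n}$ for every $x$, and $q(L_C)\ge F(C)^4$ for every Clifford $C$.
\end{lemma}
\begin{proof}
The projector for outcome $x$ is $16^{-n}\sum_z(-1)^{[x,z]}W_z^{\otimes4}$. Thus
\[
q(x)=16^{-n}\sum_z(-1)^{[x,z]}\Tr(\rho W_z)^4\le16^{-n}\sum_z\Tr(\rho W_z)^2=4^{-n}\Tr(\rho^2)\le4^{-n}.
\]
When the formula for $q(x)$ is summed over $x\in L_C$, only the terms with $z\in L_C^\perp=L_C$ remain. By convexity and~\eqref{eq:choi},
\[
q(L_C)=\E_{z\in L_C}\Tr(\rho W_z)^4\ge\big(\E_{z\in L_C}\sigma_z\Tr(\rho W_z)\big)^4=F(C)^4.\qedhere
\]
\end{proof}

\section{Agnostic tomography of Clifford unitaries}\label{sec:proof}
One query to $U$ prepares a copy of $\rho=\sket{U}\sbra{U}$, and for this state $F(V)=|\langle\!\langle U\sket{V}|^2$. Theorem~\ref{thm:main} is therefore a special case of the following statement, which also covers the Choi state of any $n$-qubit channel.

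\begin{theorem}\label{thm:state}
Let $\varepsilon,\delta\in(0,1)$. From copies of an unknown $2n$-qubit state $\rho$, one can find with probability at least $1-\delta$ a Clifford $V$ with $F(V)\ge\max_{C\in\Cliff(n)}F(C)-\varepsilon$, using $\poly(n,(1/\varepsilon)^{\log(1/\varepsilon)},\log(1/\delta))$ copies and time.
\end{theorem}

Throughout this section we fix
\[
t:=30\lceil\log(1/\varepsilon)\rceil,\qquad N:=t+\lceil16n/\varepsilon^8\rceil .
\]
Since $(3/4)^{30}<2^{-12}$, we have $(3/4)^t\le\varepsilon^8/16$.

\subsection{Greedy commutation}
We first pass to a large subspace of $L_C$ on which $q$ is well spread. This subspace appears only in the analysis.

\begin{lemma}\label{lem:spread}
Let $C$ be a Clifford with $F(C)\ge\varepsilon$. Then $L_C$ has a subspace $H$ of codimension $c\le7\log(1/\varepsilon)$ such that $q(H)\ge\varepsilon^8$ and
\begin{equation}\label{eq:spread}
q(\{h\in H:[h,x]=1\})\ge q(H)/4\qquad\text{for every }x\notin H^\perp .
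\end{equation}
\end{lemma}
\begin{proof}
Choose a subspace $H\subseteq L_C$ maximizing $(4/3)^c\,q(H)$, where $c=2n-\dim H$. If $x\notin H^\perp$, the elements of $H$ commuting with $x$ form a hyperplane of $H$. By maximality this hyperplane has mass at most $\frac34q(H)$, which is~\eqref{eq:spread}. Lemma~\ref{lem:bell} gives $q(H)\le2^{-c}$ and
\[
\varepsilon^4\le q(L_C)\le(4/3)^c\,q(H)\le(2/3)^c .
\]
Hence $c\le7\log(1/\varepsilon)$ and $q(H)\ge(3/4)^c\varepsilon^4\ge(2/3)^c\varepsilon^4\ge\varepsilon^8$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:greedy}
Let $H$ be as in Lemma~\ref{lem:spread}. Draw $x_1,\dots,x_N$ independently from $q$. Scan them in order, keeping each one that commutes with all those kept before it, and let $K$ be the span of the kept samples. Then $H\subseteq K$ with probability at least $\varepsilon^{8t}/2$.
\end{lemma}
\begin{proof}
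Put $\beta=q(H)\ge\varepsilon^8$. Condition on $x_1,\dots,x_t\in H$. This event has probability $\beta^t\ge\varepsilon^{8t}$ and leaves the samples independent. Define
\[
B_i:=\{x\notin H^\perp: x\text{ commutes with every element of }\{x_1,\dots,x_i\}\cap H\}.
\]
By~\eqref{eq:spread}, for each fixed $x$ and each $i\ge t$,
\[
\Pr[x\in B_i]\le(3/4)^t(1-\beta/4)^{i-t}\le\frac{\beta}{16}(1-\beta/4)^{i-t}.
\]
The same bound holds for $\Pr[x_{i+1}\in B_i]$, because $x_{i+1}$ is independent of $B_i$. Summing a geometric series, and separately taking a union bound over all $16^n$ labels, we get
\[
\sum_{i=t}^{N-1}\Pr[x_{i+1}\in B_i]\le\frac14,\qquad
\Pr[B_N\ne\emptyset]\le16^n\cdot\frac{e^{-4n}}{16}\le\frac14 .
\]
So with conditional probability at least $1/2$, we have $x_{i+1}\notin B_i$ for all $t\le i<N$, and $B_N=\emptyset$. Assume this.

We show by induction that every sample in $H$ is kept and every sample outside $H^\perp$ is rejected. A sample in $H$ commutes with the earlier kept samples, since these lie in $H^\perp$, so it is kept. If $x_{i+1}\notin H^\perp$, then $i\ge t$ because $H\subseteq H^\perp$. As $x_{i+1}\notin B_i$, it anticommutes with an earlier sample in $H$. That sample was kept, so $x_{i+1}$ is rejected.

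It follows that every $x\in K^\perp$ commutes with all the samples in $H$. Since $B_N=\emptyset$, we conclude that $K^\perp\subseteq H^\perp$, that is, $H\subseteq K$.
\end{proof}

\subsection{Cliffords of small Pauli dimension}
The space $K$ is always isotropic. We now turn it into a Clifford that differs from $C$ in only a few Pauli directions.

\begin{lemma}\label{lem:round}
From an isotropic subspace $K\subseteq\F_2^{4n}$ one can compute, in time $\poly(n)$, a Clifford $C_0$ with the following property. If $C$ is a Clifford and $K$ contains a subspace $H$ of codimension $c$ in $L_C$, then $C_0^\dagger C$ has Pauli dimension at most $3c+1$.
\end{lemma}
\begin{proof}
Let $K_1$ and $K_2$ consist of the elements of $K$ of the form $(a,0)$ and $(0,b)$, respectively. Choose a complement $K'$ of $K_1\oplus K_2$ in $K$, with basis $(a_i,b_i)$. Both coordinate projections are injective on $K'$, so the $a_i$ are independent and so are the $b_i$. Isotropy says that $[a_i,a_j]=[b_i,b_j]$. Fact~\ref{fact:witt}(i) now gives a Clifford $C_0$ with $K'\subseteq L_{C_0}$.

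Since $\dim K\le2n$, the codimension of $H$ in $K$ is at most $c$. Since $L_C$ is the graph of a bijection, $H\cap K_1=H\cap K_2=\{0\}$. Thus $\dim K_1,\dim K_2\le c$, and $\dim(H\cap K')\ge2n-3c$. The second coordinates of $H\cap K'$ form a subspace $S\subseteq\F_2^{2n}$ of the same dimension, so $\dim S^\perp\le3c$.

Let $D=C_0^\dagger C$ and $b\in S$. Both $C$ and $C_0$ send $W_b$ to the same Pauli up to sign, so $W_bDW_b=\pm D$. Comparing Pauli expansions shows that $[b,y]$ is the same for all $y$ in the support of $D$. The support therefore lies in a single coset of $S^\perp$, and spans at most $3c+1$ dimensions.
\end{proof}

Some of these directions may have so little weight in $\rho$ that we cannot find them. The next lemma lets $t$ spare qubits stand in for them. For an operator $A$, let $T(A)$ be the sum of those terms of its Pauli expansion that act on the first $t$ qubits.

\begin{lemma}\label{lem:average}
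Let $n\ge2t$, and let $D\in\Cliff(n)$ have Pauli dimension at most $t$. Then $T(D)$ is an average of Cliffords acting on the first $2t$ qubits.
\end{lemma}
\begin{proof}
Take at most $t$ Paulis whose labels span the support of $D$, and apply Fact~\ref{fact:witt}(ii) to their restrictions to the last $n-t$ qubits. This gives a Clifford $R$ on those qubits such that $D'=RDR^\dagger$ acts on the first $2t$ qubits. Conjugation by $R$ fixes the Paulis acting on the first $t$ qubits and permutes the others up to sign. Hence
\[
T(D)=T(D')=\E_Q\,QD'Q,
\]
where $Q$ is a uniformly random Pauli on the last $n-t$ qubits. The second equality holds because a Pauli that is nontrivial on those qubits anticommutes with exactly half of the $Q$. Each $QD'Q$ is a Clifford acting on the first $2t$ qubits.
\end{proof}

\subsection{Algorithm and analysis}
The learner repeats the following trial and selects the best candidate produced.

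\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1:} One trial of the Clifford learner (for $n\ge2t$)

\smallskip
\textbf{Input:} $\varepsilon\in(0,1)$ and copies of a $2n$-qubit state $\rho$.

\textbf{Output:} A list of $2^{O(t^2)}$ Cliffords.
\begin{enumerate}
\item Draw $N$ Bell difference samples, keeping each one that commutes with all those kept before it. Let $K$ be the span of the kept samples.
\item Compute $C_0$ from $K$ by Lemma~\ref{lem:round}.
\item Measure $t$ fresh copies of $\rho$ in the $C_0$-basis, with outcomes $y_1,\dots,y_t$. By Fact~\ref{fact:witt}(ii), compute a Clifford $G$ such that every $GW_{y_i}G^\dagger$ acts on the first $t$ qubits.
\item List $C_0\,G^\dagger(E\otimes I)G$ for all $E\in\Cliff(2t)$, taken up to phase.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{claim}\label{claim:trial}
Let $n\ge2t$, and let $C$ be a Clifford with $F(C)\ge\varepsilon$. Put $\eta:=2^{-t}\varepsilon/4$. With probability at least $p:=\varepsilon^{8t}\eta^{2t}/2$, Algorithm~1 lists a Clifford $V$ with $F(V)\ge F(C)-\varepsilon/2$.
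\end{claim}
\begin{proof}
By Lemmas~\ref{lem:spread}, \ref{lem:greedy} and~\ref{lem:round}, with probability at least $\varepsilon^{8t}/2$ the Clifford $D=C_0^\dagger C$ has Pauli dimension at most $21\log(1/\varepsilon)+1\le t$. Fix such a $C_0$. The Pauli expansion of $D$ then has at most $2^t$ terms, each with a coefficient of modulus at most $1$.

Call a label $y$ in the support of $D$ \emph{heavy} if $F(C_0W_y)\ge\eta^2$. Fix a maximal linearly independent list of heavy labels, which has length at most $t$. With probability at least $\eta^{2t}$, the sequence of outcomes in Step~3 begins with this list. Assume that it does. Then $GW_yG^\dagger$ acts on the first $t$ qubits for every heavy $y$. The operator
\[
A:=G^\dagger\,T(GDG^\dagger)\,G
\]
is therefore obtained from $D$ by deleting Pauli terms, none of them heavy. By the triangle inequality for $\sqrt F$,
\[
\sqrt{F(C_0A)}\ge\sqrt{F(C_0D)}-2^t\eta=\sqrt{F(C)}-\varepsilon/4 .
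\]
The Clifford $GDG^\dagger$ has the same Pauli dimension as $D$. By Lemma~\ref{lem:average}, $C_0A$ is thus an average of Cliffords that are listed in Step~4, up to phases that do not affect $F$. By the triangle inequality again, some listed $V$ has $\sqrt{F(V)}\ge\sqrt{F(C_0A)}\ge\sqrt{F(C)}-\varepsilon/4$. Since $F(V),F(C)\in[0,1]$, this gives $F(V)\ge F(C)-\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Let $\opt=\max_CF(C)$. If $n<2t$, list all of $\Cliff(n)$ up to phase. Otherwise, run Algorithm~1 independently $\lceil\ln(2/\delta)/p\rceil$ times and merge the lists. With probability at least $1-\delta/2$, either $\opt<\varepsilon$ or the list contains a Clifford of fidelity at least $\opt-\varepsilon/2$. This is trivial for $n<2t$ and follows from Claim~\ref{claim:trial} for $n\ge2t$. Since $1/p=2^{O(t^2)}$, the list has size $M\le2^{O(t^2)}\log(2/\delta)$.

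For each listed $V$, measure $O(\varepsilon^{-2}\log(2M/\delta))$ copies of $\rho$ in the $V$-basis, and estimate $F(V)$ by the frequency of outcome $0$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all the estimates are accurate to within $\varepsilon/4$. Return a Clifford with the largest estimate. If $\opt<\varepsilon$, every Clifford is a correct answer. Otherwise, with probability at least $1-\delta$, the answer has fidelity at least $\opt-\varepsilon/2-2(\varepsilon/4)=\opt-\varepsilon$.

A trial uses $4N+t$ copies and time $\poly(n,N)\,2^{O(t^2)}$. The total cost is therefore $\poly(n,\log(1/\delta))\,2^{O(t^2)}$. This is the stated bound, because $t^2=O(1+\log^2(1/\varepsilon))$.
\end{proof}

\end{document}
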